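# On the Memory Needed to Beat Borda Counting in Top-$k$ Selection from $m$-wise Partial Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borda counting selects the top $k$ of $n$ items from randomly observed $m$-wise rankings by keeping one score per item. Normalizing each subset by its number of observations can be much more accurate, but takes one counter per subset. We show that this cost is inherent in the non-parametric model.

Fix $m$, a non-constant scoring vector, and an observation probability $p\in(0,1)$, and let $N=\binom nm$ and $\rho=\binom{n-1}{m-1}$. Let $k\le n/2$, let the score separation be $\Delta\in[\rho^{-1},\rho^{-1/2}]$, and let the within-subset variance be at most $\sigma^2$. With $S\ge Cn\log n$ bits of memory, the minimax number of rounds for exact selection is
$$
\min\left\{\frac1{\rho\Delta^2},\ \Big(1+\frac NS\Big)\Big(1+\frac{\sigma^2}{\rho\Delta^2}\Big)\right\}
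$$
up to a factor $O(\log^2n)$. In particular, Borda counting is optimal up to a logarithm until the memory reaches $N(\sigma^2+\rho\Delta^2)$.

For approximate selection we obtain an asymptotically exact result. Suppose that the number of rounds is fixed, $k$ is proportional to $n$, and the ranking distributions are drawn independently from a symmetric, finitely supported, non-degenerate prior. Then a Borda count with explicit scores has the smallest limiting Hamming error among all algorithms with $o(N)$ bits.

## I. Introduction

Rank aggregation asks for a global conclusion about $n$ items, such as the identity of the best $k$, from rankings of small subsets. Under the Bradley–Terry–Luce model, the sample complexity of top-$k$ selection is well understood [1], [2]. Without a parametric model, Shah and Wainwright [3] proved that counting pairwise wins is minimax optimal up to constants. Chen, Zhou, Tian and Shen [4] extended the analysis to Borda counting on $m$-wise rankings.

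The converse bounds in [3], [4] use almost uniformly random rankings. On other instances, the error of a Borda count has two distinct sources. The ranking of a given subset is random, and so is the number of times that the subset is observed. The second source dominates when rankings are nearly reproducible. Chen et al. saw its effect in their experiments and reduced it by normalizing each subset's contribution. They also noted the price: the normalized method keeps a counter for each of the $\binom nm$ subsets, as does the spectral method with which they compare.

This leaves the practical question open. Could a better algorithm, perhaps using hashing or sketching, have the accuracy of normalization and the storage of counting? In this work we show that it cannot, and we determine what each amount of memory is worth.

Earlier space bounds for elections and tournaments, such as [5], [6], concern computing a function of the stream itself, and do not trade memory against repeated random observations. The closest results that we know are in the random-query model, where an algorithm sees uniformly random coordinates of a fixed bit string. Raz and Zhan [7] proved quadratic time–space bounds for parity and majority with zero error, and Dinur [8] proved them with bounded error, up to logarithms. Those theorems concern Boolean functions of noiseless bits. Our problem involves a separation, noise, and $n$ items competing for one memory. With noise, the penalty for small memory persists on streams long enough to compute every noiseless score exactly.

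With $m$, $p$ and the scoring vector fixed, our contributions are as follows.

- We determine the tradeoff among rounds, memory, separation and noise for exact selection, within a factor $O(\log^2 n)$, over the range (1) below (Theorem 1).
- We give a range of memory sizes in which plain Borda counting is optimal up to a constant, even when larger memory would save a polynomial factor (Theorem 2).
- For approximate selection under a symmetric prior and a fixed number of rounds, we identify a Borda count that is asymptotically optimal among algorithms with $o(\binom nm)$ bits (Theorem 3).

Several ideas in the proofs are borrowed. These are the comparison of correlated and independent inputs of Hadar et al. [9], the conditional direct-sum method of Bar-Yossef et al. [10], Hellinger bounds for multiparty transcripts [11], and the reduction of correlations by random conditioning [12]. Proposition 4 is similar in spirit to the role of marginal types in zero-rate multiterminal inference [13].

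Section II introduces the model. Sections III and IV treat exact and approximate selection. Sections V and VI contain the proof details, and technical lemmas are proved in the appendix.

## II. Notation and Preliminaries

### A. Ranking collection and associated scores

We use the model of [4]. Each $m$-subset $\mathcal A\subseteq[n]$ has an unknown distribution $M_{\mathcal A}$ on its rankings. In each of $r$ rounds, a sample of $M_{\mathcal A}$ is observed with probability $p$, independently over subsets and rounds.

Let $1=\beta_1\ge\dots\ge\beta_m\ge0$ with $\beta_m<1$. Write $\beta_{\mathcal A}(a)$ for the score that item $a$ receives in a sample of $M_{\mathcal A}$. With $N=\binom nm$ and $\rho=\binom{n-1}{m-1}$, define
$$
\tau_a=\frac1\rho\sum_{\mathcal A\ni a}\mathbb E\,\beta_{\mathcal A}(a),\qquad
\sigma^2(M)=\max_a\frac1\rho\sum_{\mathcal A\ni a}\operatorname{Var}\beta_{\mathcal A}(a).
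$$
The set $\mathcal S_k^*$ consists of the $k$ items with the largest associated scores $\tau_a$, and $\Delta_k=\tau_{(k)}-\tau_{(k+1)}$. Borda counting returns the $k$ items with the largest total observed scores.

Throughout, $m\ge2$, $\vec\beta$ and $p\in(0,1)$ are fixed. The positive constants $c,C$ may depend on them and may change between lines. Logarithms are natural.

We write $H$ for entropy, $D$ for Kullback–Leibler divergence, and $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)$. Two elementary facts will be used.

- **(F1)** If $0\le F\le b$, then $\mathbb E_QF\le2\mathbb E_PF+2b\,\mathrm{Hel}^2(P,Q)$.
- **(F2)** Suppose a binary variable takes each value with probability at least $c$. Its mutual information with another variable is at least $c/2$ times $\mathrm{Hel}^2$ between the two conditional laws of that variable.

### B. Algorithms with bounded memory

An *$S$-bit algorithm* holds a state in $\{0,1\}^S$ between rounds. The next state is an arbitrary function of the current state, the round number, all observations of that round, and a shared random string. The output is a function of the last state and the random string. Computation and storage within a round are unrestricted, which only strengthens the converse bounds.

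Let $r^*$ be the least $r\ge1$ for which some $S$-bit algorithm returns $\mathcal S_k^*$ with probability at least $2/3$ whenever $\Delta_k\ge\Delta$ and $\sigma(M)\le\sigma$.

### C. Sequential protocols

The subsets containing one item will be viewed as a table. Fix the following objects, on which the constants in statements about protocols may depend:

- a law $\mu$ with finite support;
- a channel $W$ with finitely many outputs, one of which (the erasure) has probability $1-p$ under every input;
- a nonzero, mean-zero function of the form $\phi(x)=\sum_yW(y|x)f(y)$.

The table $X=(X_1,\dots,X_d)$ has independent entries with law $\mu$. Player $t\in[R]$ sees $Y_t=(Y_{t1},\dots,Y_{td})$, obtained by independent uses of $W$. In turn, each player sends a finite-valued message $\pi_t$. It may depend on $Y_t$, earlier messages, private randomness, and public randomness $\omega$ independent of $(X,Y)$.

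The transcript is $\Pi=(\pi_1,\dots,\pi_R)$, and the *cost* is $I(\Pi;Y\mid X,\omega)$. The probability of a transcript factors over the players. Hence $Y_1,\dots,Y_R$ are independent given $(X,\Pi,\omega)$.

Let $\Sigma=\sum_i\phi(X_i)$. The *best count* $\hat\Sigma_R$ is the orthogonal projection of $\Sigma$ onto the sums $\sum_{t,i}h_{ti}(Y_{ti})$. We write its mean squared error as $de_R$.

## III. Top-$k$ Selection

### A. Main Result

We assume that $n$ is sufficiently large and that, for a sufficiently large constant $C_0$,
$$
1\le k\le \frac n2,\qquad \frac1\rho\le\Delta\le\frac1{\sqrt\rho},\qquad 0\le\sigma\le1,\qquad S\ge C_0n\log n. \tag{1}
$$
Put $u=1/(\rho\Delta^2)$, so that $1\le u\le\rho$.

**Theorem 1.** *Under (1),*
$$
c\,\Psi\le r^*\le C\,\Psi\log^2n,\qquad \text{where}\quad \Psi=\min\Big\{u,\ \Big(1+\frac NS\Big)(1+\sigma^2u)\Big\}.
$$

In the following range no logarithmic gap remains.

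**Theorem 2.** *There is a constant $c_0>0$ with the following property. Fix $\delta>0$. If (1) holds, $\Delta\le c_0\sigma^2$, and $S\le n^{-\delta}\sigma^2N$, then for all $n\ge n_0(\delta)$,*
$$
c_\delta\,u\log n\le r^*\le C\,u\log n.
$$
*Borda counting attains the upper bound.*

### B. Analysis of the Bounds

Let $S_0=N(\sigma^2+\rho\Delta^2)$. Up to logarithms, Theorem 1 describes three regimes.

1. If $S\le S_0$, then $u$ rounds are needed. Memory beyond the $O(n\log n)$ bits of Borda counting does not help.
2. If $S_0\le S\le N$, then $uS_0/S$ rounds are needed.
3. If $S\ge N$, then $1+\sigma^2u$ rounds are needed, and equal weighting of the subsets attains this.

For example, take $m=2$, $\Delta=1/(n-1)$ and $\sigma^2=n^{-1/2}$. With about $n^2$ bits, about $\sqrt n$ rounds suffice. With at most $n^{3/2-\delta}$ bits, every algorithm needs order $n\log n$ rounds, as many as Borda counting.

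The case $p=1$ must be excluded, since every subset is then observed equally often. If $\Delta>\rho^{-1/2}$, Borda counting already succeeds in $O(\log n)$ rounds.

### C. Proof Outline of Theorems 1 and 2

The theorems follow from three propositions, each under (1), which are proved in Section V.

**Proposition 1.** *Borda counting succeeds in $Cu\log n$ rounds with $O(n\log n)$ bits. Moreover,*
$$
r^*\le C\Big(1+\frac{N\log n}{S}\Big)(1+\sigma^2u)\log n.
$$

**Proposition 2.** *If $\Delta\le c_0\sigma^2$, then*
$$
\frac{Cr^*}{u}\ge\frac23\log\frac1{C(\gamma^*+1/n)}-\log2,\qquad \gamma^*=\frac{r^*}{\sigma^2u}\min\Big\{1,\frac SN\Big\}.
$$

**Proposition 3.** *Even when $\sigma=0$, we have $r^*\ge c\min\{u,N/S\}$.*

*Proof of Theorems 1 and 2.* The upper bounds follow from Proposition 1. Proposition 3 and $r^*\ge1$ give $r^*\ge c\min\{u,1+N/S\}$. If $\Delta>c_0\sigma^2$, then $\sigma^2u\le1/c_0$, and this already proves Theorem 1.

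Otherwise apply Proposition 2. Either $\gamma^*\ge c$, or its right side is at least $1$. Hence $r^*\ge c\min\{u,(1+N/S)\sigma^2u\}$. Adding the two lower bounds proves Theorem 1.

In Theorem 2, if $r^*\le u\log n$, then $\gamma^*\le n^{-\delta}\log n$. Proposition 2 then gives $r^*\ge c_\delta u\log n$. ∎

Proposition 3 and the next section rest on a sufficiency property, proved in Section VI. It says that the error of the best count is nearly Gaussian and nearly independent of any transcript of small cost.

**Proposition 4.** *For any protocol with $d\ge3$, put*
$$
V=\frac{\Sigma-\hat\Sigma_R}{\sqrt{de_R}},\qquad \gamma=\frac{I(\Pi;Y\mid X,\omega)+R\log d}{d}.
$$
*Let $G$ be an independent standard normal variable. For every $F$ that is $1$-Lipschitz in its first argument,*
$$
\big|\mathbb E\big[F(V,\omega,\Pi,\hat\Sigma_R)-F(G,\omega,\Pi,\hat\Sigma_R)\big]\big|\le C\gamma^{1/4},
$$
*where $C$ does not depend on $d$, $R$ or the protocol.*

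## IV. Approximate Top-$k$ Selection

### A. Main Results

Let $\mu$ be a finitely supported prior on ranking distributions of $m$ labels, invariant under permutations of the labels. Draw each $M_{\mathcal A}$ independently from $\mu$.

Consider two independent rankings from one draw of $\mu$. Let $Q_{jl}$ be the probability that a given label has position $l$ in the second ranking, given position $j$ in the first. The matrix $Q$ is symmetric, doubly stochastic and positive semidefinite.

Let $\beta^\circ$ be $\vec\beta$ minus its average entry. Assume $\beta^{\circ\top}Q\beta^\circ>0$, since otherwise all associated scores are equal. Define
$$
\beta^*=\big(I+(r-1)pQ\big)^{-1}Q\beta^\circ,\qquad
\lambda^2=rp\,\frac{\beta^{\circ\top}Q\beta^*}{\beta^{\circ\top}Q\beta^\circ},\quad\lambda>0.
$$
The vector $\beta^*$ sums to zero, and we do not require it to be monotone.

Suppose $k/n\to\alpha\in(0,1)$, and let $z$ be the upper $\alpha$-quantile of the standard normal law. For standard normals $G_1,G_2$ with correlation $\lambda$, put
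$$
\mathcal E(\lambda)=2\,\mathbb P(G_1>z,\ G_2\le z).
$$
This function is strictly decreasing in $\lambda$. We write $D_H$ for Hamming distance and break ties arbitrarily.

**Theorem 3.** *Fix $\mu$, $r$ and $\alpha$ as above, and let $n\to\infty$.*

1. *Every algorithm with $S=o(N)$ bits has $\liminf n^{-1}\mathbb E D_H(\hat{\mathcal S}_k,\mathcal S_k^*)\ge\mathcal E(\lambda)$.*
2. *Borda counting with scores $\beta^*$ uses $O(n\log n)$ bits and has limiting error $\mathcal E(\lambda)$.*
3. *If $r\ge2$, some algorithm with $O(N)$ bits has a strictly smaller limiting error.*

For $m=2$, the optimal rule counts wins minus losses. If every subset has one fixed, uniformly chosen ranking, then $Q=I$ and $\beta^*$ is proportional to $\beta^\circ$. In that case, with $r=10$ and $p=\alpha=1/2$, every $o(N)$-bit algorithm misclassifies at least $9.7\%$ of the items in the limit. With $O(N)$ bits the fraction is below $1\%$.

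### B. Proof of Theorem 3

Fix an item $a$. Its $d=\rho$ subsets form a table with $\phi(M_{\mathcal A})=\mathbb E\beta^\circ_{\mathcal A}(a)$. The channel returns a ranking or an erasure. The rounds are the players, and the memory states are the messages. The other distributions $M_{\mathcal A}$ belong to $\omega$, and their samples are private randomness.

We first identify the best count. Give an erasure the score $0$, and give position $j$ the score $\beta_j^*$. Condition on one observed ranking of a subset, with $a$ at position $j$. By symmetry, $\phi$ minus the subset's total score has conditional mean
$$
(Q\beta^\circ)_j-\beta_j^*-(r-1)p(Q\beta^*)_j=0. \tag{2}
$$
The conditional mean given an erasure is also zero. Thus the count with scores $\beta^*$ is $\hat\Sigma_r$. Its correlation with $\Sigma$ is $\lambda$, and $\lambda<1$ by (8) below.

Let $\xi_a$ and $\hat\xi_a$ be the standardized true score and count. Then $\xi_a=\lambda\hat\xi_a+\sqrt{1-\lambda^2}\,V$. Two items share only $o(\rho)$ subsets. By the central limit theorem and Chebyshev's inequality, the empirical law of $(\xi_a,\hat\xi_a)$ converges in probability to that of $(G_1,G_2)$. The true and counted top-$k$ sets therefore differ from $\{a:\xi_a>z\}$ and $\{a:\hat\xi_a>z\}$, respectively, by $o(n)$ items in expectation. This proves part 2.

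For part 1, the observations of different subsets are independent given $M$, and each subset contains $m$ items. By Shearer's inequality, the costs of the $n$ protocols sum to at most $mrS$. Since $n\rho=mN$, the average of their values of $\gamma$ tends to zero.

Let $\Lambda(t)=\mathbb P(\lambda t+\sqrt{1-\lambda^2}\,G>z)$. Proposition 4, applied to Lipschitz approximations of a step function, gives
$$
\mathbb E|\hat{\mathcal S}_k\cap\mathcal S_k^*|
=\mathbb E\sum_{a\in\hat{\mathcal S}_k}\Lambda(\hat\xi_a)+o(n)
\le k\Lambda(z)+\sum_a\mathbb E\big(\Lambda(\hat\xi_a)-\Lambda(z)\big)_++o(n).
$$
The right side is $n\,\mathbb P(G_1>z,G_2>z)+o(n)$, which proves part 1.

For part 3, store all observations and sort by posterior mean. The argument for part 2 gives the error $\mathcal E(\lambda')$ for some $\lambda'\ge\lambda$. Equality would mean that each subset's posterior mean equals its count. Considering a subset observed exactly once, we would get $\beta^*=Q\beta^\circ$. Then (2) gives $Q^2\beta^\circ=0$, contradicting $\beta^{\circ\top}Q\beta^\circ>0$. ∎

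## V. Proof Details of Theorems 1 and 2

### A. Proof of Proposition 1

An item's Borda count is a sum of $r\rho$ independent terms in $[0,1]$, with mean $rp\rho\tau_a$. By Hoeffding's inequality, $Cu\log n$ rounds make all deviations smaller than $rp\rho\Delta/2$ with high probability, as in [4]. Storing how often each item takes each position uses $O(n\log n)$ bits.

For the second bound, let $q=\lceil C(1+\sigma^2u)\log n\rceil$. Partition the subsets into $O(1+N\log n/S)$ groups, so that counters up to $q$ for one group fit in $S/2$ bits. Devote $\lceil2q/p\rceil$ rounds to each group. During these rounds, add the first $q$ observations of each of its subsets to the items' position counts, and ignore all other observations.

By a Chernoff bound, every subset reaches its quota with high probability. An item's total from full quotas has mean $q\rho\tau_a$ and variance at most $q\rho\sigma^2$. By Bernstein's inequality and $\rho\Delta\ge1$, it deviates by $q\rho\Delta/2$ or more with probability at most $2\exp(-cq/(1+\sigma^2u))$. A union bound completes the proof. ∎

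### B. A Family of Hard Instances

Choose a prime $B\in[n/8,n/4]$. Call the first $k-1$ items *leaders*, the next $B$ items *contestants*, and the remaining items *outsiders*. In the baseline instance, each subset ranks leaders above contestants and contestants above outsiders. Leaders and outsiders are ordered by index.

Identify the contestants with $\mathbb Z_B$. Translation acts freely on nonempty sets of at most $m$ contestants. We can therefore order one set in each orbit and translate that order to the others. All contestants then have the same associated score.

If all subsets were ranked by index, item $j$ would have score $f(j/n)+O(1/n)$, where $f(x)=\mathbb E\beta_{1+\mathrm{Bin}(m-1,x)}$ is continuous and strictly decreasing. The baseline only replaces the contestants' scores by their average. By compactness, this average is separated from every leader and outsider by a constant $c_1>0$.

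Fix an integer $L\ge4/c_1$. Form $L$ disjoint groups of $\lfloor n/(4L)\rfloor$ outsiders, and assign the contestants evenly to the groups. The *block* of contestant $a$ consists of $4d$ subsets, each containing $a$ and $m-1$ outsiders of its group. Take $d$ even and as large as possible, so that $d\asymp\rho$ and $Bd\asymp N$.

Each subset in a block carries a sign. The sign $+1$ denotes the baseline ranking, and $-1$ denotes that ranking with $a$ moved to the last position. Every item belongs to at most $\rho/L$ block subsets. Hence, for any fixed or random signs, leaders, contestants and outsiders remain separated by $c_1/2\ge\Delta$. The score of a contestant is
$$
\tau_a=\text{const}+\frac{1-\beta_m}{2\rho}\times(\text{sum of the expected signs in its block}). \tag{3}
$$
Top-$k$ selection thus amounts to finding the block with the largest sum. We call $d$ entries of each block *free* and the other $3d$ entries *padding*. An erasure is written as $0$.

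### C. Proof of Proposition 2

Let $\epsilon=(1-p)\sigma^2/16$ and $\theta=\rho\Delta/((1-\beta_m)d)$. Choose $c_0$ so that $\theta\le\epsilon/2$.

Give the free entries independent uniform signs $X_i$. Choose the padding signs, as a function of the block's free sum, so that every block sums to zero. Each observation of a padding sign is flipped with probability $\epsilon$. For the free entries we use three channels.

| Channel | $Y_i=-X_i$ | $Y_i=X_i$ | $Y_i=0$ |
|---|---|---|---|
| low | $p(\epsilon+\theta X_i)$ | $p(1-\epsilon-\theta X_i)$ | $1-p$ |
| high | $p\epsilon$ | $p(1-\epsilon)$ | $1-p$ |
| auxiliary | $p\epsilon$ | $p(1-\epsilon-2\theta X_i)$ | $1-p+2p\theta X_i$ |

Under $P_0$, all blocks are low. Under $P_a$, block $a$ is high instead, and under $P_a'$ it is auxiliary. By (3), for every $X$ the instance under $P_a$ has best contestant $a$ and separation $\Delta$. Its variance is at most $3\epsilon/2\le\sigma^2$.

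The auxiliary channel lies outside the model, because its observation probability depends on $X_i$. It differs from the high channel only on outputs of probability at least $c$. Therefore, over all $r=r^*$ rounds,
$$
D(P_a\|P_a')\le Crd\theta^2\le Cr/u. \tag{4}
$$
The next lemma shows that small memory can hardly distinguish the auxiliary channel from the low one.

**Lemma 1.** *Let $s$ be a finite-valued variable with any joint law with $X$. Let $Y$ be one fresh round of observations of the free entries, and let $\pi$ be a finite-valued random function of $(s,Y)$. Then*
$$
\sum_a\mathbb E\,D\big(P_0(\pi\mid X,s)\,\|\,P_a'(\pi\mid X,s)\big)\le\frac{C\theta^2}{\epsilon}\big(H(s)+H(\pi)\big),
$$
*where the entropies are taken under $P_0$.*

*Proof.* Generate the low channel as follows. Independently, each entry is *blind* with probability $b=(1-p)/2$, and is otherwise *clean*.

- A blind entry outputs each of $\pm1$ with probability $p(\epsilon+\theta X_i)/b$.
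- A clean entry outputs $X_i$ with probability $p(1-2\epsilon-2\theta X_i)/(1-b)$, which lies in $[c,1-c]$.

In all other cases the output is $0$. The auxiliary channel results from setting $\theta=0$ at the blind entries only.

*Step 1: reduction to single entries.* Let $\Omega$ consist of all the types, the $X_i$ at clean entries, and the $Y_i$ at blind entries. Fix a block $a$. Let $\bar X,\bar Y$ be the values at its blind entries, and let $\Omega_a$ be $\Omega$ without $\bar Y$.

Given $(X,s)$, the variable $\Omega_a$ has the same law under $P_0$ and $P_a'$. Conditioning on it can thus only increase the divergence. Under both measures, the law of $\pi$ given $(X,s,\Omega)$ is the same function of $(s,\Omega)$. Under $P_a'$, the vector $\bar Y$ is drawn from its $P_0$-marginal, independently of $(X,s)$. By data processing, the term for block $a$ is at most
$$
I(\pi;\bar X\mid s,\Omega_a)+I(s;\bar Y\mid\Omega_a)
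=I(\bar X;\bar Y\mid\Omega_a)-I(\bar X;\bar Y\mid s,\pi,\Omega_a). \tag{5}
$$
All information quantities here and below are under $P_0$. The identity uses $I(s;\bar Y\mid\bar X,\Omega_a)=0$ and $I(\pi;\bar X\mid\bar Y,s,\Omega_a)=0$.

For an entry $i$, let $\Gamma_i$ consist of the part of $\Omega$ concerning the other entries, together with the $X_j$ for $j<i$ in the same block. By the chain rule, the last information in (5) is at least the sum of $I(X_i;Y_i\mid s,\pi,\Gamma_i)$ over the blind entries of the block. The information before it is additive over these entries. The identity in (5) also holds for a single entry given $\Gamma_i$. Hence the sum in the lemma is at most
$$
\sum_i\big[I(s;Y_i\mid\Gamma_i,\ i\text{ blind})+I(\pi;X_i\mid s,\Gamma_i,\ i\text{ blind})\big]. \tag{6}
$$

*Step 2: bounds for one entry.* Let $K_y$ be the law of $\pi$ given $(s,\Gamma_i,Y_i=y)$. Neither $K_y$ nor the law of $(X_i,s,\Gamma_i)$ depends on the type of $i$. Define
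$$
A_i=\mathbb E\,\mathrm{Hel}^2\big(P_{s|\Gamma_i,X_i=1},P_{s|\Gamma_i,X_i=-1}\big),\qquad
A_i'=\mathbb E\,\mathrm{Hel}^2(K_{X_i},K_0).
$$
Bounding $D$ by $\chi^2$, the first term in (6) is at most
$$
C\theta^2\epsilon^{-1}\,\mathbb E\big(\mathbb E[X_i\mid s,\Gamma_i]\big)^2\le C\theta^2\epsilon^{-1}A_i.
$$

For the second term, let $\bar K=(K_1+K_{-1})/2$. Given $X_i$, the law of $\pi$ mixes $K_0$ with $\bar K$, and the weight on $\bar K$ is $2p(\epsilon+\theta X_i)/b\le3/8$. Comparing in $\chi^2$ with the mixture at $\theta=0$ bounds this term by
$$
\frac{C\theta^2}{\epsilon}\,\mathbb E\sum_\pi\frac{(\bar K-K_0)^2}{\bar K+K_0}
\le\frac{C\theta^2}{\epsilon}\,\mathbb E\big[\mathrm{Hel}^2(K_{X_i},K_0)+\mathrm{Hel}^2(K_{-X_i},K_0)\big].
$$
By (F1), applied to the two laws of $s$, we have $\mathbb E\,\mathrm{Hel}^2(K_{-X_i},K_0)\le2A_i'+4A_i$. Thus (6) is at most $C\theta^2\epsilon^{-1}\sum_i(A_i+A_i')$.

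*Step 3: summation.* Given $\Omega$, the $X_i$ are independent, and each blind sign takes both values with probability at least $c$. By (F2) and the chain rule within blocks,
$$
c\sum_iA_i\le\sum_aI(s;X_{\text{block }a}\mid\Omega)\le H(s).
$$
Given $(s,\Omega)$, the clean outputs are independent, and $(Y,\pi)$ is independent of $X$. By (F2) again,
$$
c\sum_iA_i'\le\sum_iI(\pi;Y_i\mid s,\Omega)\le H(\pi).
$$
This proves the lemma. ∎

Fix the algorithm's random string and apply Lemma 1 in each round. Take $s$ to be the previous state together with the $B$ free sums, which determine the padding, and take $\pi$ to be the new state. Then $H(s)+H(\pi)\le CS$.

Given $X$, the states form a Markov chain, so the divergences add over rounds. Each round's divergence is also at most that of the raw observations, which is at most $Cd\theta^2/\epsilon$. For the joint laws of $X$, the random string and the states, we obtain
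$$
\frac1B\sum_aD(P_0\|P_a')\le\frac{Cr\theta^2}{\epsilon}\min\Big\{d,\frac SB\Big\}\le C\gamma^*.
$$

Let $E_a$ be the event that the output consists of the leaders and $a$. These events are disjoint. By (F1), some $a$ has $P_a'(E_a)\le2/B+C\gamma^*$. On the other hand, $P_a(E_a)\ge2/3$. Data processing gives $D(P_a\|P_a')\ge\frac23\log(1/P_a'(E_a))-\log2$, and (4) completes the proof. ∎

### D. Proof of Proposition 3

We need the following lemma, proved in the appendix. To *freeze* an entry at a symbol means to show that symbol to every player at that entry.

**Lemma 2.** *Fix a protocol, its public randomness, and a table $x$. Freeze at most two entries at symbols that have positive probability under $x$. Let $\ell_t$ be the ratio of the frozen to the original conditional probability of $\pi_t$, and let $L_t=\ell_1\cdots\ell_t$. Let $\iota$ be the mutual information, given $X=x$, between $\Pi$ and all observations of these entries. Under the original law,*
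$$
\mathbb E\sum_t(\ell_t-1)^2\le C\iota,\qquad
\mathbb E(1-\sqrt{L_R})^2\le C\iota,\qquad
\mathbb E\min\{1,\max_t|\log L_t|\}\le C\sqrt\iota .
$$

We also use the logarithmic Sobolev inequality of Lee and Yau [14]. Let $x$ be uniform among the sign vectors of length $l$ with a prescribed sum in $[-l/2,l/2]$, and let $x^{ij}$ be $x$ with entries $i,j$ exchanged. For every $f\ge0$,
$$
\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef\le\frac Cl\sum_{i<j}\mathbb E\big(\sqrt{f(x)}-\sqrt{f(x^{ij})}\big)^2. \tag{7}
$$

Suppose that Proposition 3 is false. Then there is a sequence of successful algorithms with $r=o(\min\{u,N/S\})$. Choose $R_1$ with $r=o(R_1)$ and $R_1=o(\min\{u,N/S\})$, and let $R=R_1+r$.

We work with uniform signs, the erasure channel and $\phi(x)=x$. Here $e_R=(1-p)/(1+(R-1)p)$, by (8). Let $\hat o$ be the even integer in $[-d,d]$ nearest to $\hat\Sigma_{R_1}$, and put $U=\Sigma-\hat o$. Let $\nu$ be the exchangeable law on sign vectors of length $4d$ whose sum is distributed as $U$ given $U\le0$.

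*Step 1: a test for one block.* Let $w$ be the least even integer that is at least $2\rho\Delta/(1-\beta_m)$. Give one contestant a fixed block with sum $w$, and draw the other blocks independently from $\nu$. Signs are observed without flips.

By independence, for some random block $x$ the sequence of states has cost at most $rS/(B-1)$. Regard the remaining blocks as public randomness. Let the test accept when the contestant of this block is selected. By (3), it accepts with probability at most $1/3$ if the sum of $x$ is at most $0$. It accepts with probability at least $2/3$ if the sum is at least $2w$.

*Step 2: the transcript says little about the block.* The tables $x$ and $x^{ij}$ give the same transcript law when entries $i,j$ are frozen at the erasure. Lemma 2 and the triangle inequality therefore bound the expected $\mathrm{Hel}^2$ between their original laws by $C$ times the information about the observations of $i,j$. By Shearer's inequality, these informations sum over pairs to at most $4d$ times the cost.

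Condition on the sum of $x$, apply (7) to the probability of each transcript, and add over transcripts. This gives
$$
J:=I(\Pi;x,Y\mid\omega)\le\log(4d+1)+CrS/B=o(d).
$$

*Step 3: small cost on every table.* Let $Q_t$ be the law of $\pi_t$ given $(\pi_{<t},\omega)$ when $x\sim\nu$. From its own input, player $t$ can compute the divergence of its message distribution from $Q_t$. Let $j_t$ be this number rounded up. Under $\nu$, we have $\mathbb E\sum_tj_t\le J+r$.

Modify the test so that each player sends $(j_t,\pi_t)$, unless $j_1+\dots+j_t>6(J+r)$. In that case the player stops the test and accepts. The acceptance probability is now at most $1/2$ under $\nu$, and still at least $2/3$ on every table with sum at least $2w$.

Compare each new message with the reference law giving mass $1/2$ to stopping and mass $2^{-j-2}Q_t(\pi)$ to $(j,\pi)$. A message contributes at most $2j_t+2$ to the divergence, and stopping contributes $\log 2$. Thus the cost is at most $12(J+r)+2r=o(d)$ on every table.

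*Step 4: contradiction.* Consider the following protocol on a uniform table of length $d$. The first $R_1$ players announce the sums of their observations, which determine $\hat o$. The last $r$ players append $3d$ signs with sum $-\hat o$, apply a public uniform permutation, and run the modified test. The cost is at most $R_1\log(2d+1)+o(d)$. Since $R\log d=o(d)$ by (1), we have $\gamma\to0$. By construction,
$$
\mathbb P(\text{accept}\mid U\le0)\le\tfrac12,\qquad \mathbb P(\text{accept}\mid U\ge2w)\ge\tfrac23 .
$$

The two best counts are projections onto nested spaces, so $\mathbb E(\hat\Sigma_R-\hat\Sigma_{R_1})^2=d(e_{R_1}-e_R)=o(de_R)$. Also $de_R\to\infty$ and $\mathbb P(|\hat\Sigma_{R_1}|>d)\to0$. Hence $U/\sqrt{de_R}-V\to0$ in probability. Finally, $w^2\asymp d/u=o(de_R)$.

By Proposition 4, $V$ is asymptotically standard normal and independent of acceptance. The two conditional probabilities above must then differ by $o(1)$, a contradiction. ∎

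## VI. Proof of Proposition 4

We first compute the best count. For one entry $x$ and one observation $y$ of it, let $Tf=\mathbb E[\,\mathbb E[f(x)\mid y]\mid x]$. On mean-zero functions, $T$ is self-adjoint. Its spectrum lies in $[0,p]$, because an erasure carries no information. Put
$$
\phi_R=(I+(R-1)T)^{-1}\phi,\quad h(y)=\mathbb E[\phi_R\mid y],\quad g(x,y)=\phi_R(x)-h(y),\quad \bar g(x)=\mathbb E[g\mid x].
$$
Then $\mathbb E[g\mid y]=0$. The residual
$$
\phi(x)-\sum_th(y_t)=\bar g(x)+\sum_t\big(g(x,y_t)-\bar g(x)\big)
$$
has mean zero given any one $y_t$. Therefore $\hat\Sigma_R=\sum_{t,i}h(Y_{ti})$, and
$$
e_R=\mathbb E\bar g^2+R\,\mathbb E(g-\bar g)^2=\mathbb E[\phi\bar g]=\langle\phi,(I-T)\phi_R\rangle\ge c/R. \tag{8}
$$
The form of $\phi$ places it in the range of $T$, so $|g|\le C/R$.

The main step is to construct a substitute for the residual whose terms have conditional mean zero given the transcript. Write $Y^i=(Y_{1i},\dots,Y_{Ri})$.

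**Lemma 3.** *For a protocol without public randomness, let*
$$
\mathcal I_1=\sum_iI(\Pi;Y^i\mid X),\qquad \mathcal I_2=\sum_{i\ne j}I(Y^i;Y^j\mid X,\Pi).
$$
*There are functions $Z_i(X,\Pi)$ with $|Z_i|\le C/R$ and $\mathbb E[Z_i\mid X_{-i},\Pi]=0$ such that*
$$
\sum_i\mathbb E|Z_i-\bar g(X_i)|\le\frac CR\sqrt{d\mathcal I_1},\qquad
\mathbb E\Big(\sum_iZ_i\Big)^2\le de_R+\frac CR\big(\sqrt{d\mathcal I_1}+\mathcal I_2\big).
$$

The proof is in the appendix.

We may assume that $\gamma$ is small, since the left side in Proposition 4 is at most $2$. Let every player also announce how many times it saw each symbol. The cost is then at most $C\gamma d$, and $\hat\Sigma_R$ is a function of $\Pi$.

We next make $\mathcal I_2$ small by random conditioning. Order the entries uniformly at random, and let $a_l$ be the average of $I(\Pi;Y^{l+1}\mid X,\omega,Y^1,\dots,Y^l)$ over the orderings. Then $\sum_la_l\le C\gamma d$. Because the $Y^i$ are independent given $X$, the increment $a_{l+1}-a_l$ is the average of
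$$
I(Y^{l+1};Y^{l+2}\mid\Pi,X,\omega,Y^1,\dots,Y^l)\ge0.
$$
Thus $a_l\le C\gamma$ for $l\le d/2$, and some $l\le\sqrt\gamma\,d$ has $a_{l+1}-a_l\le C\sqrt\gamma/d$.

Condition on $\omega$, a random set of $l$ entries, their values, and all their observations. What remains is a protocol on $d-l$ entries, with $\mathbb E\mathcal I_1\le C\gamma d$ and $\mathbb E\mathcal I_2\le C\sqrt\gamma\,d$. Apply Lemma 3 to it, and put $\varsigma=\sqrt{de_R}$ and $Z=\varsigma^{-1}\sum_iZ_i$.

By (8), $\varsigma^2\ge cd/R\ge c/\gamma$. The variables $\bar g(X_i)\phi(X_i)$ are independent, have mean $e_R$, and are bounded by $C/R$. It follows that
$$
\mathbb EZ^2\le1+C\sqrt\gamma,\qquad \mathbb E\Big|\varsigma^{-2}\sum_iZ_i\phi(X_i)-1\Big|\le C\sqrt\gamma. \tag{9}
$$

Let $\psi$ be a function, possibly depending on $(\omega,\Pi)$, with $|\psi'|,|\psi''|\le2$. The quantity $V-\phi(X_i)/\varsigma$ is determined by $(X_{-i},\Pi)$. Hence
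$$
\mathbb E[Z_i\psi(V)]=\mathbb E\big[Z_i\big(\psi(V)-\psi(V-\phi(X_i)/\varsigma)\big)\big].
$$
Expand by Taylor's formula, sum over $i$, and divide by $\varsigma$. The total remainder is $O(d/(R\varsigma^3))=O(\sqrt\gamma)$. With (9), this gives
$$
\mathbb E[Z\psi(V)]=\mathbb E\psi'(V)+O(\sqrt\gamma). \tag{10}
$$
Taking $\psi(v)=v$ and using $\mathbb EV^2=1$, we obtain $\mathbb E(Z-V)^2\le C\sqrt\gamma$.

For a $1$-Lipschitz $F$, Stein's equation $\psi'(v)-v\psi(v)=F(v)-\mathbb EF(G)$ has a solution with $|\psi|,|\psi'|,|\psi''|\le2$ [15, Lemma 2.4]. Use this solution for each $(\omega,\Pi)$. Replacing $Z$ by $V$ in (10) costs $O(\gamma^{1/4})$, which proves the proposition. ∎

## VII. Conclusion

The accuracy gained by normalizing a Borda count requires memory. For exact selection in the range (1), nothing beyond a logarithm is gained below $N(\sigma^2+\rho\Delta^2)$ bits. Above that level, the gain is proportional to the memory up to about $N$ bits. In the setting of Theorem 3, a Borda count remains exactly optimal in the limit for every memory size $o(N)$.

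Our constants depend on $m$, $\vec\beta$ and $p$, and our hard instances are not transitive. The tradeoffs for vanishing $p$, for growing $m$, and under stochastic transitivity remain open, as do the logarithmic factors outside the range of Theorem 2.

## Appendix

*Proof of Lemma 2.* By Bayes' rule, $\ell_t$ is the ratio of the posterior to the prior probability that player $t$ sees the frozen symbols. The players' observations are independent given the transcript. Thus $\iota$ is the sum over players of the expected divergence of posterior from prior on these entries. Pinsker's inequality gives the first bound.

The process $L_t$ is a martingale with mean one. For $0<b\le1$, let $\tau$ be the first $t$ with $|\log L_t|>b$, or $R$ if there is none. Then
$$
\mathbb E(1-\sqrt{L_\tau})^2=2\,\mathbb E(1-\sqrt{L_\tau})=\mathbb E\sum_{t\le\tau}\sqrt{L_{t-1}}\,(1-\sqrt{\ell_t})^2\le C\iota .
$$
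Hence $\mathbb P(\max_t|\log L_t|>b)\le\min\{1,C\iota/b^2\}$. Integration over $b$ gives the third bound.

For the second bound take $b=1$. On the event $|\log L_\tau|>1$, the conditional mean of $(1-\sqrt{L_R})^2$ at time $\tau$ is at most $1+L_\tau\le C(1-\sqrt{L_\tau})^2$. Outside that event, $\tau=R$. ∎

*Proof of Lemma 3.* We may assume that every message has positive probability under every input and history. The general case follows by taking limits, since all spaces are finite and the $Z_i$ are bounded.

*Construction.* Fix an entry $i$ and a symbol $y$, and let $\mathcal X_y=\{a:W(y|a)>0\}$. For $a\in\mathcal X_y$, let $L_t^a$ be the ratio in Lemma 2 for freezing entry $i$ at $y$, in the table with $X_i$ replaced by $a$. Define
$$
\kappa_{iy}=\Big(1-\max_{t,\ a\in\mathcal X_y}|\log L_t^a|\Big)_+,\qquad
\Lambda_{iy}=\kappa_{iy}L_R^{X_i},\qquad
Z_{iy}=W(y|X_i)\,g(X_i,y)\,\Lambda_{iy},
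$$
and let $Z_i=\sum_yZ_{iy}$. Here and below, terms with $X_i\notin\mathcal X_y$ are omitted. Since $(1-v)e^v\le1$, we have $0\le\Lambda_{iy}\le1$ and $|Z_i|\le C/R$.

Fix $X_{-i}$. Write $P^a$ for the transcript law when $X_i=a$, and $P^*$ for the frozen law. The product $P^a\Lambda_{iy}=P^*\kappa_{iy}$ does not depend on $a$. Moreover,
$$
\sum_a\mu(a)W(y|a)g(a,y)=0. \tag{11}
$$
Therefore $\mathbb E[Z_i\mid X_{-i},\Pi]=0$.

Let $M^a=\min\{1,\max_t|\log L_t^a|\}$. The total variation distance between $P^a$ and $P^*$ is $\mathbb E^a(1-L_R^a)_+\le\mathbb E^aM^a$. Consequently,
$$
\mathbb E^a(1-\Lambda_{iy})=\mathbb E^*(1-\kappa_{iy})\le\sum_{a'}\mathbb E^*M^{a'}\le2\sum_{a'}\mathbb E^{a'}M^{a'}.
$$
With $\iota_i=I(\Pi;Y^i\mid X)$, Lemma 2 now gives
$$
\mathbb E(1-\Lambda_{iy})\le C\sqrt{\iota_i}. \tag{12}
$$
This proves the first inequality of the lemma.

*Second moment.* Let $U_{tiy}=\mathbf 1\{Y_{ti}=y\}/\mathbb P(Y_{ti}=y\mid X,\Pi)$. For $i\ne j$ and symbols $y,y'$, let $v_t=\operatorname{Cov}(U_{tiy},U_{tjy'}\mid X,\Pi)$. We prove below that
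$$
\Big|\mathbb E\Big[Z_{iy}Z_{jy'}\Big(1+\sum_tv_t\Big)\Big]\Big|\le\frac CR\,I(Y^i;Y^j\mid X,\Pi). \tag{13}
$$

Put $\Theta_{ti}=\sum_yZ_{iy}U_{tiy}$. The conditional variance of $\sum_i\Theta_{ti}$ is nonnegative, so
$$
-\sum_{i\ne j}\sum_{y,y'}Z_{iy}Z_{jy'}v_t\le\sum_i\operatorname{Var}(\Theta_{ti}\mid X,\Pi).
$$
Together with (13), this yields
$$
\mathbb E\Big(\sum_iZ_i\Big)^2\le\sum_i\mathbb EZ_i^2+\sum_{t,i}\mathbb E\big(\Theta_{ti}-\bar g(X_i)\big)^2+\frac CR\,\mathcal I_2. \tag{14}
$$

When $Y_{ti}=y$, we have $\Theta_{ti}=g(X_i,y)\Lambda_{iy}/\ell_t$, where $\ell_t$ is the corresponding ratio in Lemma 2. If $\Lambda_{iy}>0$, then $\ell_t\ge e^{-2}$. Hence $\Lambda_{iy}/\ell_t\le e^2$ and
$$
|\Lambda_{iy}/\ell_t-1|\le e^2|1-\ell_t|+1-\Lambda_{iy}.
$$
By (12) and Lemma 2,
$$
\mathbb EZ_i^2\le\mathbb E\bar g^2+CR^{-2}\sqrt{\iota_i},\qquad
\mathbb E\big(\Theta_{ti}-\bar g(X_i)\big)^2\le\mathbb E(g-\bar g)^2+CR^{-2}\sqrt{\iota_i}.
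$$
Substituting in (14) and using (8) proves the second inequality.

*Proof of (13).* Fix all entries other than $i,j$. A *corner* is a pair of values $(a,b)\in\mathcal X_y\times\mathcal X_{y'}$ for these two entries. Let $f_t^{ab}$ be the conditional probability of $\pi_t$ at this corner, and let $P_t^{ab}=f_1^{ab}\cdots f_t^{ab}$. A superscript $*$ means that the entry is frozen, at $y$ or $y'$ respectively. Put
$$
s_t^{ab}=\log\frac{f_t^{*b}f_t^{a*}}{f_t^{**}f_t^{ab}},\qquad\text{so that}\qquad v_t^{ab}=e^{-s_t^{ab}}-1.
$$

Let $I^{ab}$ be the conditional information $I(Y^i;Y^j\mid\Pi)$ at this corner. It is a sum of one term per player. Bound each term below by the contribution of the single cell $(y,y')$ to $\mathrm{Hel}^2$. This gives
$$
\sum_t\sum_{\pi_{\le t}}P_{t-1}^{ab}\,f_t^{**}\big(1-e^{s_t^{ab}/2}\big)^2\le CI^{ab}. \tag{15}
$$

Write $\kappa_i^b$ for $\kappa_{iy}$ when $X_j=b$, and define $\kappa_j^a$ in the same way. Call a corner *active* if $\kappa_i^b\kappa_j^a>0$. At an active corner, the denominators of $U_{tiy}$ and $U_{tjy'}$ are at least $c$. The Pinsker and Cauchy–Schwarz inequalities then give
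$$
\mathbb E^{ab}\Big[\mathbf 1_{\rm active}\Big(\sum_t|v_t^{ab}|\Big)^2\Big]\le CR\,I^{ab}. \tag{16}
$$

Let $\zeta_t=\max_{a,b}|s_t^{ab}|$. Let $\tau$ be the first $t$ with $\zeta_1+\dots+\zeta_t>1$, or $R$ if there is none, and put $\Xi=\sum_{t\le\tau}\min\{\zeta_t,1\}$. We claim that
$$
\mathbb E^{ab}\big[\mathbf 1_{\rm active}\,\Xi^2\big]\le CR\sum_{a',b'}I^{a'b'}. \tag{17}
$$

Fix $t$. Activity implies that all log-ratios defining $\kappa_i^b$ and $\kappa_j^a$ are at most $1$ in absolute value up to time $t$. This event and $\{t\le\tau\}$ depend only on $\pi_{\le t}$. On their intersection, $P_{t-1}^{a'b}$ and $P_{t-1}^{ab'}$ are within a factor $e^2$ of $P_{t-1}^{ab}$, and
$$
\Big|\log\frac{P_{t-1}^{a'b'}P_{t-1}^{ab}}{P_{t-1}^{a'b}P_{t-1}^{ab'}}\Big|\le4\sum_{t'<t}\zeta_{t'}\le4.
$$
Hence $P_{t-1}^{ab}\le e^8P_{t-1}^{a'b'}$ for every corner $(a',b')$.

On the same event, $f_t^{ab}\le e^4f_t^{**}e^{s_t^{ab}}$. If $e^{s_t^{ab}}\le4$, use $\min\{|s|,1\}\le3|1-e^{s/2}|$. Otherwise use $e^s\le4(1-e^{s/2})^2$ at $s=s_t^{ab}$. In both cases,
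$$
f_t^{ab}\min\{\zeta_t,1\}^2\le C\sum_{a',b'}f_t^{**}\big(1-e^{s_t^{a'b'}/2}\big)^2.
$$
Now (15) and Cauchy–Schwarz over $t$ give (17).

Finally, put $w_a=\mu(a)W(y|a)g(a,y)$ and $w_b'=\mu(b)W(y'|b)g(b,y')$. One transcript contributes
$$
P_R^{**}\sum_{a,b}w_aw_b'\,\kappa_i^b\kappa_j^a\,\exp\Big(\sum_ts_t^{ab}\Big)\Big(1+\sum_tv_t^{ab}\Big) \tag{18}
$$
to the expectation in (13). We show that its absolute value is at most
$$
\frac C{R^2}\sum_{(a,b)\ \rm active}P_R^{ab}\Big[\Xi^2+\Big(\sum_t|v_t^{ab}|\Big)^2\Big]. \tag{19}
$$

If $\sum_t\zeta_t>1$, then $\Xi\ge1$. Each active term of (18) is at most $CR^{-2}P_R^{ab}(1+\sum_t|v_t^{ab}|)$ in absolute value, because $\Lambda_{iy},\Lambda_{jy'}\le1$. So (19) holds.

If $\sum_t\zeta_t\le1$, this sum equals $\Xi$. The first-order terms in the last two factors of (18) cancel, so their product is $1+O(\Xi^2)$. Moreover,
$$
\log\frac{P_t^{*b}}{P_t^{ab}}=\log\frac{P_t^{**}}{P_t^{a*}}+\sum_{t'\le t}s_{t'}^{ab}.
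$$
Thus $\kappa_i^b$ varies by at most $2\Xi$ as $b$ varies, and likewise $\kappa_j^a$ as $a$ varies. By (11),
$$
\sum_{a,b}w_aw_b'\kappa_i^b\kappa_j^a=\Big(\sum_aw_a\kappa_j^a\Big)\Big(\sum_bw_b'\kappa_i^b\Big)=O(\Xi^2/R^2).
$$
If no corner is active, (18) vanishes. At an active corner, $P_R^{**}\le e^3P_R^{ab}$. So (19) holds in this case too.

Sum (19) over transcripts, apply (16) and (17), and average over the other entries. Each corner has prior probability at least $c$, so (13) follows. ∎
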